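# The Price of Factorization under Model Misspecification

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean-field variational Bayes (VB) predicts by averaging the likelihood over a factorized distribution. Wang and Blei showed that, in a fixed misspecified problem, the cost of this approximation is asymptotically negligible next to the cost of misspecification. We determine how small that cost can be guaranteed to be. Consider logistic regression with $d$ parameters, $n$ data points, and a truth within Kullback–Leibler (KL) divergence $\kappa\gtrsim d/n$ of the model. All rates below ignore logarithmic factors. We prove that *every* method that predicts from a factorized distribution has worst-case excess log loss at least $\min\{\sqrt{\kappa d/n},\,d\,n^{-2/3}\}$, whatever its objective and whatever the shape of its factors. It can also lose this much to the exact posterior given the same data. We construct a factorized method that attains this excess loss. VB does not: its rate is at best $\sqrt{\kappa d/n}$, at global and local optima alike. Without factorization, the rate $d/n$ is attainable for every $\kappa$. Misspecification therefore makes factorization polynomially more costly.

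## 1 Introduction

A Bayesian predicts new data by averaging the likelihood over the posterior. When the posterior is hard to compute, mean-field VB replaces it with a distribution under which the parameters are independent. How much predictive accuracy does this replacement lose?

Wang and Blei [1] gave a reassuring answer for misspecified parametric models. The exact and variational posteriors shrink to the same point, so their predictive distributions merge, while both stay away from the truth. The ratio of the variational error to the misspecification error thus tends to zero. They recommend spending effort on the model rather than on the approximation.

Their theorem fixes the truth and gives no rate. One might hope to strengthen it to say that VB predicts within roughly $d/n$ of exact Bayes however wrong the model is. Failing that, one might hope to get this guarantee by choosing the factorized distribution differently, with another divergence, a tempered likelihood, or a predictive objective. We show that neither is possible, and we find the best guarantee that is.

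**Main idea.** We study logistic regression, $p(y\mid x,\theta)=\sigma(y\,\theta^\top x)$, with $y\in\{\pm1\}$ and $\sigma(t)=1/(1+e^{-t})$. The data are $n$ independent draws from $P_0$. Write $z=yx$. A distribution $q$ on $\mathbb R^d$ has predictive loss and risk
$$\ell_q(z)=-\log\int\sigma(\theta^\top z)\,q(d\theta),\qquad L(q)=\mathbb E_{P_0}\,\ell_q(z).$$
For a point mass we write $\ell_\theta$ and $L(\theta)$. The theorem of [1] uses total variation. We use $L$, the negative held-out log likelihood, which is the predictive criterion in their simulations.

Let $\theta^*$ minimize $L(\theta)$. The *misspecification error* is $\mathbb E_x\,\mathrm{KL}(p_0(\cdot\mid x)\,\|\,p(\cdot\mid x,\theta^*))$. Suppose it is at most $\kappa$. Under the conditions of §2, and up to logarithmic factors, the worst-case excess risk over $\theta^*$ is as follows.

| Distribution used to predict | $d/n\lesssim\kappa\le1$ | $\kappa=1$, $d$ fixed |
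|---|---|---|
| Average of exact posteriors | at most $d/n$ | at most $n^{-1}$ |
| Best factorized rule | $\min\{\sqrt{\kappa d/n},\ d\,n^{-2/3}\}$ | $n^{-2/3}$ |
| VB posterior | $\sqrt{\kappa d/n}$ | $n^{-1/2}$ |

Why does factorization matter, given that point masses factorize? Under misspecification, two parameters can differ in risk by $n^{-1/2}$ while the data cannot tell which is better. A predictor can hedge by mixing the two. But if they differ in two coordinates, hedging requires dependence between those coordinates. A factorized distribution must either commit to one parameter or put mass on bad combinations.

A factorized distribution has one more option. Each factor can put a tiny mass very far away, which caps the loss on surprising observations. This improves $n^{-1/2}$ to $n^{-2/3}$, and we prove that no choice of factors does better. VB cannot use this option, because its factors are log-concave.

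**Related work.** Two lines of research meet in this paper.

The first concerns variational approximations and prediction. The result of [1] builds on the misspecified Bernstein–von Mises theorem [2]. Upper bounds on the risk of variational approximations appear in [3, 4], and Ohn [5] studies fast online rates with approximate posteriors. Odgers et al. [6] compare mean-field and exact predictive variances in linear regression. Other work fits the approximation with prediction in mind [7, 8]; in particular, Shamir and Szpankowski [8] observe logarithmic regret for diagonal Gaussians on simulated logistic data. Our lower bound applies to any such method whose output factorizes.

The second concerns plug-in prediction, where $q$ is a point mass. Hazan, Koren and Levy [9] prove an $n^{-1/2}$ lower bound for plug-in logistic regression when $d\ge2$. Marsden, Duchi and Valiant [10] prove plug-in lower bounds that grow with the square root of the degree of misspecification. These are the closest results we know, and our construction contains the three-point example of [9]. (The exponent $2/3$ also appears in [9], for plug-in rules with $d=1$, where factorization is no constraint.) Bayesian mixtures and other out-of-model predictors escape these bounds [11, 12, 13], and flattening a plug-in predictor is known to help under misspecification [14]. Plug-in lower bounds do not transfer to factorized distributions: Theorem 3 shows that the $n^{-1/2}$ bound is false for them.

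## 2 Factorized prediction under model misspecification

A *rule* $\hat q$ maps the sample, measurably and possibly at random, to a distribution on $\mathbb R^d$. Like a posterior, it does not see the test covariate. It is *factorized* if its output is always a product of $d$ distributions on $\mathbb R$. The factors may be discrete, multimodal or heavy-tailed.

Throughout, $c,C,C_0,n_0$ are positive absolute constants, $c$ and $C$ may change from line to line, and $n\ge n_0$.

**Assumption 1 (Bounded problem).** *The covariates satisfy $\|x\|_1\le1$. The risk has a minimizer $\theta^*$ over $\mathbb R^d$ that lies in $\Theta=[-B,B]^d$, where $1\le B\le n^2$.*

Let $\mathcal P(\kappa)$ contain all $P_0$ that satisfy Assumption 1 and have misspecification error at most $\kappa$. Since $L(0)=\log2$, the choice $\kappa=1$ allows arbitrary misspecification.

Let the prior $\pi_0$ be uniform on $\Theta$, and let $\pi_t$ be the exact posterior after $t$ observations. The *excess risk* and the *variational error* of a rule are
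$$\mathcal E(\hat q)=\mathbb E\,L(\hat q)-L(\theta^*),\qquad \mathcal V(\hat q)=\mathbb E\,L(\hat q)-\mathbb E\,L(\pi_n).$$
Our benchmark is a standard bound for Bayesian mixtures [11, 12].

**Proposition 1.** *Under Assumption 1, $\frac1{n+1}\sum_{t=0}^n\mathcal E(\pi_t)\le Cd\log n/n$.*

*Proof.* The losses telescope:
$$\sum_{t=0}^n\ell_{\pi_t}(z_{t+1})=-\log\int\prod_{t=1}^{n+1}\sigma(\theta^\top z_t)\,\pi_0(d\theta).$$
Restrict the integral to a cube in $\Theta$ of side $1/n$ containing $\theta^*$. The cube has prior mass $(2Bn)^{-d}$, and $\ell_\theta\le\ell_{\theta^*}+1/n$ on it. Take expectations. ∎

By convexity of $L(q)$, the average of $\pi_0,\dots,\pi_n$ has excess risk at most $Cd\log n/n$, regardless of $\kappa$.

### 2.1 A lower bound for every factorized rule

**Assumption 2 (Non-negligible misspecification).** *We have $d\ge3$ and $C_0\,d\log^5n/n\le\kappa\le1$.*

This asks that the permitted misspecification exceed the usual estimation error. Below this level, Theorem 3 shows that factorization costs only logarithmic factors.

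**Theorem 2 (The price of factorization).** *Suppose Assumptions 1 and 2 hold and $B\ge C_0d\log^2n$. Define*
$$\rho=\min\left\{\sqrt{\frac{\kappa d}{n\log^3n}},\ \frac d{n^{2/3}}\right\}.$$
*Every factorized rule $\hat q$ satisfies*
$$\sup_{P_0\in\mathcal P(\kappa)}\mathcal E(\hat q)\ge c\rho,\qquad \sup_{P_0\in\mathcal P(\kappa)}\mathcal V(\hat q)\ge \frac{c\rho}{\log n}.\tag{1}$$

*Proof sketch.* The proof has four steps.

1. Group the coordinates into pairs $(a,b)$. Give each pair two rare observations, of probability about $r$, on which the best parameter has a large loss $M$. Tilt their probabilities by $\Delta\asymp(nr)^{-1/2}$, with $e^{-M}\asymp\Delta$. The sample cannot reliably find the sign of the tilt, and a wrong choice of $a-b$ costs order $r\Delta$.
2. Add observations that penalize any spread in $a+b$. For a factorized distribution, they also penalize spread in $a$ and $b$ separately. This rules out hedging at moderate distances.
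3. A far-away mass $\varepsilon$ in one factor can still gain order $re^M\varepsilon$. Add observations involving all the pairs that charge order $\varepsilon$ for it, additively over factors. The charge wins when $re^M$ is small, that is, when $r\lesssim n^{-1/3}$. The total loss is of order $dr\Delta\asymp d\sqrt{r/n}$.
4. Dilute the data with uninformative observations. This converts the average over sample sizes in Proposition 1 into an average over truths at one sample size, which gives the comparison with $\pi_n$.

The full proof is in Appendices A and B. ∎

The hard distributions have finite support, a unique interior $\theta^*$, and a nonsingular Hessian. Each is thus a regular parametric problem of the kind studied in [1]. They depend on $n$, so Theorem 2 does not contradict the pointwise limit proved there. It limits how fast the variational error can vanish uniformly.

The bound on $\mathcal E$ also covers structured approximations with $m\ge3$ fixed independent blocks, with $m$ in place of $d$ in $\rho$. Place the construction on one coordinate from each block.

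### 2.2 A factorized rule that attains the bound

Let $\hat\theta$ maximize the likelihood over $\Theta$. For $0<\varepsilon\le1/2$, define
$$q_\varepsilon=\bigotimes_{j=1}^d\Big[(1-\varepsilon)\,\delta_{\hat\theta_j}+\tfrac\varepsilon2\,\delta_{\hat\theta_j-dB}+\tfrac\varepsilon2\,\delta_{\hat\theta_j+dB}\Big].$$
The rule chooses between $\varepsilon_0=1/n$ and $\varepsilon_1=n^{-1/3}\log n$ by counting surprising observations. Set
$$s_\theta(z)=\min\{1,\ (\ell_\theta(z)-\log(4/\varepsilon_1))_+\}.$$
Let $q^\dagger=q_{\varepsilon_1}$ if $\frac1n\sum_is_{\hat\theta}(z_i)\ge20d\varepsilon_1$, and $q^\dagger=q_{\varepsilon_0}$ otherwise. This rule does not need to know $\kappa$.

**Theorem 3 (A matching upper bound).** *For every $d\ge1$, $\kappa\in[0,1]$ and $P_0\in\mathcal P(\kappa)$,*
$$\mathcal E(q^\dagger)\le C\,\frac{d\log^3n}n+C\min\left\{\sqrt{\frac{\kappa d\log^3n}n},\ \frac{d\log^2n}{n^{2/3}}\right\}.$$

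*Proof sketch.* If surprising observations are rare, the curvature of the loss controls its variance on the remaining ones, and $\hat\theta$ generalizes well. If they are common, capping their loss gains an amount proportional to their probability. That gain pays for the variance they cause. The full proof is in Appendix C. ∎

Theorems 2 and 3 determine the minimax excess risk of factorized prediction, jointly in $n$, $d$ and $\kappa$, up to logarithmic factors. If densities are required, replace each point mass by a uniform distribution of width $1/n$. The loss changes by at most $1/n$.

### 2.3 The VB posterior predictive distribution

A VB posterior $q^*$ minimizes $\mathrm{KL}(q\,\|\,\pi_n)$ over factorized $q$. Given the other factors, the optimal $j$th factor has density proportional to
$$\exp\Big\{-\sum_{i=1}^n\mathbb E_{q_{-j}}\,\ell_\theta(z_i)\Big\}\quad\text{on }[-B,B].$$
This density is log-concave, since $\ell_\theta$ is convex in $\theta$. Hence $q^*$ has log-concave factors. So does every coordinate ascent iterate after one full sweep. So does every local optimum, because the objective is convex in each factor. Diagonal Gaussians and point masses have log-concave factors as well.

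**Theorem 4 (The rate of VB).** *Suppose Assumption 1 holds.*

1. *Under Assumption 2 and $B\ge C_0\log^2n$, every factorized rule with log-concave factors satisfies (1) with $\rho=\sqrt{\kappa d/(n\log^3n)}$.*
2. *For every $\kappa\in[0,1]$ and $P_0\in\mathcal P(\kappa)$,*
$$\max\{\mathcal E(q^*),\mathcal V(q^*)\}\le C\,\frac{B^2d\log n}n+CB\sqrt{\frac{\kappa d\log n}n}.$$

*Proof sketch.* A concentrated log-concave factor has very light tails. Step 3 of the lower bound is then unnecessary, and so is the restriction $r\lesssim n^{-1/3}$. The upper bound follows from a uniform Bernstein inequality and an exchangeability argument for the exact posterior. The full proofs are in Appendices B and C. ∎

For $B$ polylogarithmic in $n$, the two parts match up to logarithmic factors. The worst-case variational error of VB is then the geometric mean of the misspecification error $\kappa$ and the estimation error $d/n$. Its ratio to $\kappa$ is of order $\sqrt{d/(n\kappa)}$.

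In this model, that is the sharp uniform form of the domination found in [1], measured in log loss. Misspecification error does dominate variational error, but it also increases it. For fixed $d$ and up to logarithmic factors, the variational error is at most $1/n$ when the model is correct and can be $n^{-1/2}$ when it is not.

## 3 Discussion

We have separated two costs of mean-field prediction under misspecification. For fixed $d$, the step from $n^{-1}$ to $n^{-2/3}$ is due to independence, and no change of objective removes it. The further step to $n^{-1/2}$ is due to log-concave factors, and a small far-away mass removes it.

These are worst-case results, and they require $B$ to grow with $n$. For constant $B$, even plug-in rules have fast rates, with constants exponential in $B$; see [9]. The factorization is also in fixed coordinates, so the lower bounds do not cover a learned rotation. We leave open the exact logarithmic factors, the case $d=2$ of Theorem 2, and the dependence of the VB rate on large $B$.

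# Supplementary Material

Write $\psi(t)=\max\{-1,\min\{t,1\}\}$, so that $\psi^2(t)=\min\{1,t^2\}$. We often use $-\log t\ge1-t$.

## A The hard distributions

We specify the law of $z$, draw an independent fair sign $y$, and set $x=yz$. We work in unnormalized coordinates and rescale at the end.

### A.1 Pins

Let $\Phi(t)=\sigma(2t)+\sigma(-t)$. Then $\Phi\le1$ on $(-\infty,0]$, $\Phi>1$ on $(0,\infty)$, and $\Phi(t)\to1$ as $t\to\infty$. The derivative
$$\Phi'(t)=\frac1{2\cosh^2t}-\frac1{2(1+\cosh t)}$$
has exactly one positive zero $t_0$, given by $\cosh t_0=(1+\sqrt5)/2$, and this zero is simple. Hence
$$\Phi(t_0)-\Phi(t_0t)\ge c\,\psi^2(t-1)\quad\text{for all }t\in\mathbb R.\tag{2}$$

A *pin* of mass $A$ in direction $u$ has two atoms. It puts mass $A\sigma(2t_0)/\Phi(t_0)$ at $z=2t_0u$ and mass $A\sigma(-t_0)/\Phi(t_0)$ at $z=-t_0u$. These weights make a point mass satisfy the optimality condition for mixtures in [15].

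**Lemma 5.** *If $u^\top\theta^\circ=1$, then for every distribution $q$,*
$$\sum_{z\in\mathrm{pin}}\mathrm{mass}(z)\,[\ell_q(z)-\ell_{\theta^\circ}(z)]\ge cA\,\mathbb E_q\psi^2(u^\top\theta-1).$$

*Proof.* By $-\log t\ge1-t$, the left side is at least $A[1-\mathbb E_q\Phi(t_0u^\top\theta)/\Phi(t_0)]$. Apply (2). ∎

### A.2 The construction

There are two versions. Version I proves Theorem 2, and Version II proves Theorem 4.1. We fix a large absolute constant $K$, then a small $c_1$, and then large $C_0$ and $n_0$. The constants $c,C$ in this appendix and in Lemmas 6 and 7 do not depend on these choices.

Let $k=\lfloor(d-1)/2\rfloor\ge d/4$, and set
$$r=c_1\min\Big\{\frac\kappa{k\log^3n},\,n^{-1/3}\Big\}\quad\text{(Version I)},\qquad r=\frac{c_1\kappa}{k\log^3n}\quad\text{(Version II)}.$$
Assumption 2 gives $r\ge1/n$. Define
$$\Delta=\frac1{96\sqrt{nr}},\qquad M=\log\frac8\Delta,\qquad A=KrM^3,\qquad w=\frac{2Mr}{\sigma(-1)}.$$
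Then $6\le M\le\log n$, $\ 7Mr\le w\le8Mr$, and $kA\le Kc_1\kappa$.

For $j=1,\dots,k$, take a pair of coordinates $(a_j,b_j)$ with basis vectors $e_j,e_j'$, and put $u_j=(e_j+e_j')/(2M)$. Given $\tau\in\{\pm1\}^k$, the law $P_\tau$ has the following atoms for each pair.

- Two *probes*: $-e_j$ with mass $r(1+\Delta\tau_j)$, and $-e_j'$ with mass $r(1-\Delta\tau_j)$.
- A *counterweight*: $u_j$ with mass $w$.
- A pin of mass $A$ in direction $u_j$.
- Two *walls*: $(\log n)\,(4u_j\pm(e_j-e_j'))$, each with mass $A$.

The probes and the counterweight follow [9].

Version I uses one more coordinate $\theta_0$, with basis vector $e_0$. Put
$$u_0=\sum_{j=1}^k(e_j+e_j')-ke_0,\qquad U=u_0^\top\theta.$$
Its *global atoms* are a pin of mass $kA$ in direction $u_0$ and a wall at $2(\log n)u_0$ of mass $1/2$.

In both versions, each unused coordinate gets a pin of mass $A/d$ along its own axis. Apart from the global wall, the total mass so far is at most $6kA\le1/2$. All remaining mass goes to $z=0$.

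The *comparator* $\theta^\tau$ has $a_j=M-\tau_j$ and $b_j=M+\tau_j$, and equals $1$ on unused coordinates. In Version I it has $\theta_0=2M-1/k$. Thus $u^\top\theta^\tau=1$ for every pin direction $u$.

The comparator's loss at any wall is at most $n^{-2}$. Since $-\log\sigma(-t)\le t+e^{-t}$, its mass-weighted loss on the probes and walls of one pair is at most
$$r(2M-2\Delta+2e^{1-M})+2An^{-2}\le r(2M-\Delta).\tag{3}$$
Including the counterweight, this loss is at most $5rM$.

### A.3 Membership in $\mathcal P(\kappa)$

The risk $L(\theta)$ is a constant plus a sum of nonnegative convex functions of separate variables. These variables are the pairs, the unused coordinates, and $U$ in Version I. At the comparator, each function is at most $C$ times the mass of its pin.

At any $\theta$, the loss from a pin is at least $c|u^\top\theta|$ times its mass. The loss from the walls of pair $j$ is at least $A(|a_j-b_j|-4u_j^\top\theta)_+$. Therefore a minimizer $\theta^*$ exists. It has $|a_j+b_j|\le CM$ and $|a_j-b_j|\le C$, and $U$ and the unused coordinates are bounded by $C$. So $\|\theta^*\|_\infty\le C\log n$. The atoms span $\mathbb R^d$, so the Hessian is nonsingular and $\theta^*$ is unique.

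At $x=0$ the model is correct. Elsewhere KL divergence is at most cross-entropy. So the misspecification error is at most the comparator's loss on the nonzero atoms, which is at most $CkA+n^{-2}\le\kappa$.

Finally, all atoms have $\|z\|_1\le R$, with $R=Cd\log n$ in Version I and $R=C\log n$ in Version II. Replace $z$ by $z/R$ and $\theta$ by $R\theta$. This preserves losses, independence and log-concavity. Under the stated conditions on $B$, it gives $P_\tau\in\mathcal P(\kappa)$, with $\theta^*$ in the interior of $\Theta$.

## B Proofs of Theorems 2 and 4.1

We keep the unnormalized coordinates. The *contribution* of a set of atoms is $\sum\mathrm{mass}(z)[\ell_q(z)-\ell_{\theta^\tau}(z)]$. Let $X_j$ be the contribution of pair $j$ and $X_0$ that of the global atoms. With $\operatorname{med}$ denoting the smallest median under $q$, define
$$\epsilon_j=q(a_j<\operatorname{med}a_j-2)+q(b_j<\operatorname{med}b_j-2),\qquad\epsilon=\sum_{j=1}^k\epsilon_j.$$

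**Lemma 6 (One pair).** *For every factorized $q$ there is $T_j(q)\in[-12,12]$, not depending on $\tau$, such that*
$$X_j\ge r\Delta(1+\tau_jT_j)-Cr\min\{e^M\epsilon_j,\,M\}.$$
*If the factors are log-concave, the last term can be omitted.*

*Proof.* Drop the index $j$; expectations are under $q$. Put $\xi=a+b-2M$ and $v=\mathbb E\psi^2(\xi)$. By Lemma 5, the pin contributes at least
$$cA\,\mathbb E\psi^2(\xi/(2M))\ge cKMrv.$$
Losses are nonnegative, so
$$X\ge cKMrv+(\text{weighted loss of }q\text{ on the walls})-5rM.\tag{4}$$
In particular $X\ge-5rM$. Thus, for the first claim, it suffices to prove the bound with $e^M\epsilon_j$ in place of the minimum.

Let $\alpha$ be the smallest minimizer of $t\mapsto\mathbb E\psi^2(a-t)$. Set $\beta=2M-\alpha$, $\xi_a=a-\alpha$ and $\xi_b=b-\beta$, so that $\xi=\xi_a+\xi_b$. By independence, $v$ is an average over $t=2M-b$ of the function that $\alpha$ minimizes. Together with the subadditivity of $|\psi|$, this gives
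$$\mathbb E\psi^2(\xi_a)\le v,\qquad\mathbb E\psi^2(\xi_b)\le4v.\tag{5}$$

*Case 1: $v>1/120$.* For large $K$, (4) gives $X\ge r\Delta$. Take $T=0$.

*Case 2: $v\le1/120$ and $|\alpha-M|>5$.* By (5), with probability at least $1/2$ both $|\xi_a|$ and $|\xi_b|$ are less than $1$. On this event $4u^\top\theta\le8$ and $\operatorname{sign}(\alpha-M)(a-b)>8$. So one of the walls has predictive probability at most $3/4$, and its weighted loss is at least $A\log(4/3)$. Again (4) gives $X\ge r\Delta$. Take $T=0$.

*Case 3: $v\le1/120$ and $|\alpha-M|\le5$.* Take
$$T=\alpha-\beta+\mathbb E\psi(\xi_a)-\mathbb E\psi(\xi_b)\in[-12,12].$$
Define the tail terms
$$G_a=e^\alpha\,\mathbb E[\sigma(-a);\,\xi_a<-3],\qquad G_b=e^\beta\,\mathbb E[\sigma(-b);\,\xi_b<-3].$$

We first bound the loss on the probes. The function $1-\psi(t)+e^3\psi^2(t)$ is nonnegative, and it is at least $e^{-t}$ for $t\ge-3$. Since $\sigma(-a)\le e^{-a}$,
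$$e^\alpha\,\mathbb E\sigma(-a)\le1-\mathbb E\psi(\xi_a)+Cv+G_a.$$
Hence $-\log\mathbb E\sigma(-a)\ge\alpha+\mathbb E\psi(\xi_a)-Cv-G_a$, and likewise for $b$. We also have
$$|\psi(s)+\psi(t)-\psi(s+t)|\le12\,[\psi^2(s)+\psi^2(t)],$$
because the left side vanishes when $|s|,|t|\le1/2$ and never exceeds $3$. So the weighted loss of $q$ on the probes is at least
$$r\,[\,2M+\mathbb E\psi(\xi)+\Delta\tau T-Cv-2G_a-2G_b\,].\tag{6}$$

For the counterweight, we claim that
$$w\Big[\frac{\sigma(1+t/(2M))}{\sigma(1)}-1\Big]\le r\psi(t)+w\psi^2(t)\quad\text{for all }t.$$
For $|t|\le1$, concavity of $\sigma$ on $[0,\infty)$ bounds the left side by $w\sigma(-1)t/(2M)=rt$. For $|t|>1$, the left side is at most $w/e\le w-r$. The counterweight therefore contributes at least $-r\,\mathbb E\psi(\xi)-8Mrv$.

Add this contribution and that of the pin to (6), and subtract (3). The terms $\mathbb E\psi(\xi)$ cancel, leaving
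$$X\ge r\Delta(1+\tau T)+(cKM-8M-C)\,rv-2r(G_a+G_b).\tag{7}$$

By (5), the medians of $a$ and $b$ are within $1$ of $\alpha$ and $\beta$. Hence $G_a+G_b\le e^{M+5}\epsilon_j$, which proves the first claim for large $K$.

Now suppose the factors are log-concave. The distribution function $Q$ of $\xi_a$ is then log-concave, with $Q(1)\ge1/2$ and $Q(-1)\le4v$. It follows that $Q(-1-2i)\le4v(8v)^i$ for integers $i\ge0$. Since $8e^2v\le1/2$,
$$G_a\le\mathbb E[e^{-\xi_a};\,\xi_a\le-1]\le\sum_{i\ge0}e^{3+2i}\,4v(8v)^i\le8e^3v.$$
The same bound holds for $G_b$. For large $K$, the middle term of (7) absorbs both. ∎

**Lemma 7 (The cost of far-away mass).** *In Version I, every factorized $q$ satisfies $X_0\ge c\min\{\epsilon,kA\}-n^{-2}$.*

*Proof.* The global wall contributes at least $-n^{-2}$, and the global pin contributes at least $0$. If $q(U>2)>0.1$, the pin contributes at least $ckA$ by Lemma 5, and we are done. So assume $q(U>2)\le0.1$.

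List the paired coordinates as $\theta_1,\dots,\theta_{2k}$, with medians $m_i$. Define
$$E_i=\{\theta_i<m_i-2\},\qquad F_i=\{U-\theta_i\le2-m_i\}.$$
The event $F_i$ depends only on coordinates other than $\theta_i$. On $F_i^c\cap\{\theta_i\ge m_i\}$ we have $U>2$, so independence gives $q(F_i)\ge0.8$.

The events $E_i\cap(F_i\setminus\bigcup_{l<i}E_l)$ are disjoint, and $U<0$ on each of them. Each is an intersection of two independent events. With $S_i=\sum_{l\le i}q(E_l)$, we obtain
$$q(U<0)\ge\sum_i(S_i-S_{i-1})(0.8-S_{i-1})_+\ge\int_0^\epsilon(0.8-t)_+\,dt\ge0.4\min\{\epsilon,0.4\}.$$
The global wall has mass $1/2$ and predictive probability at most $1-q(U<0)/2$. Its weighted loss is therefore at least $q(U<0)/4$. Since $kA\le0.4$, the lemma follows. ∎

**The excess risk.** In Version I, the error terms in Lemma 6 sum to at most $C\min\{re^M\epsilon,\,krM\}$. We have
$$re^M=768\,r^{3/2}n^{1/2}\le768\,c_1^{3/2},\qquad krM\le kA/K.$$
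So Lemma 7 offsets these terms when $K$ is large and $c_1$ is small. In Version II, with log-concave factors, they are absent. The pins on unused coordinates contribute at least $0$. In both cases,
$$L(q)-L(\theta^*)\ge L(q)-L(\theta^\tau)\ge r\Delta\sum_{j=1}^k(1+\tau_jT_j(q))-n^{-2}.\tag{8}$$

We finish with Assouad's method [16]. If $\tau$ and $\tau'$ differ in one coordinate, then
$$\mathrm{KL}(P_\tau\|P_{\tau'})=2r\Delta\log\frac{1+\Delta}{1-\Delta}\le8r\Delta^2.$$
By Pinsker's inequality, the laws of the two samples are within $2\Delta\sqrt{nr}=1/48$ in total variation. Since $|T_j|\le12$, the average of $\tau_j\,\mathbb E_\tau T_j(\hat q)$ over uniform $\tau$ is at least $-1/4$. By (8), the average excess risk is at least
$$\tfrac34kr\Delta-n^{-2}\ge\rho_0:=\tfrac12kr\Delta=\frac k{192}\sqrt{\frac rn}\ge c\rho.\tag{9}$$
This is the first bound in (1), for both theorems.

**The variational error.** For $\lambda\in(0,1]$, let $P_{\tau,\lambda}=\lambda P_\tau+(1-\lambda)\delta_0$. Every $q$ has loss $\log2$ at $z=0$. So dilution multiplies all risk differences by $\lambda$, and $P_{\tau,\lambda}\in\mathcal P(\kappa)$.

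Dilution can only decrease the KL divergences above. Thus (9) still holds when $\hat q$ is trained on $P_{\tau,\lambda}$ and evaluated on $P_\tau$.

The exact posterior ignores observations with $z=0$. Under $P_{\tau,\lambda}$, it is therefore the posterior from a $\mathrm{Binomial}(n,\lambda)$ number of draws from $P_\tau$. Let $J_t$ be the excess risk of $\pi_t$ under $P_\tau$, averaged over $\tau$, and put
$$J(\lambda)=\sum_{t=0}^n\binom nt\lambda^t(1-\lambda)^{n-t}J_t.$$
With $\mathcal V^*=\sup_{\mathcal P(\kappa)}\mathcal V(\hat q)$, we have shown that
$$\mathcal V^*/\lambda\ge\rho_0-J(\lambda).\tag{10}$$

Each binomial weight integrates to $1/(n+1)$, so Proposition 1 gives $\int_0^1J(\lambda)\,d\lambda\le Cd\log n/n$. Also $J\ge-\log2$, because $L(\theta^*)\le\log2$. Integrating (10) over $[1/n,1]$ yields
$$\mathcal V^*\log n\ge(1-1/n)\rho_0-Cd\log n/n.$$
By Assumption 2, the right side is at least $\rho_0/2$ for large $C_0$ and $n_0$. This proves the second bound in (1). ∎

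## C Proofs of Theorems 3 and 4.2

Write $P$ and $P_n$ for population and sample averages, and put $\eta=d\log n/n$.

**Lemma 8 (Uniform deviations).** *Let $\phi_\theta(z)$ be $1$-Lipschitz in $\theta\in\Theta$ for the norm $\|\cdot\|_\infty$, with $|\phi_\theta|\le\Lambda$ and $\Lambda\ge1$. With probability at least $1-n^{-3}$, for all $\theta\in\Theta$,*
$$|(P-P_n)\phi_\theta|\le C\sqrt{\eta\,P\phi_\theta^2}+C\Lambda\eta.$$
*If $0\le\phi_\theta\le1$, this gives $|(P-P_n)\phi_\theta|\le\frac12P\phi_\theta+C\eta$.*

*Proof.* Apply Bernstein's inequality and a union bound on a $1/n$-net of $\Theta$ with at most $(3n^3)^d$ points. Moving to the nearest net point changes $P\phi_\theta$, $P_n\phi_\theta$ and $(P\phi_\theta^2)^{1/2}$ by at most $1/n$. The last claim uses $P\phi_\theta^2\le P\phi_\theta$. ∎

Define
$$f_\theta=\ell_\theta-\ell_{\theta^*},\qquad D_\theta=\tfrac12\ell_\theta+\tfrac12\ell_{\theta^*}-\ell_{(\theta+\theta^*)/2},\qquad H_\theta=1-e^{-D_\theta}\le D_\theta.$$
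Substituting the logistic likelihood shows that $H_\theta$ is a squared Hellinger distance:
$$H_\theta=\tfrac12\sum_{y=\pm1}\Big(\sqrt{p(y\mid x,\theta)}-\sqrt{p(y\mid x,\theta^*)}\Big)^2.$$
Let $h(\theta)=PH_\theta$ and $\nu(\theta)=P\psi^2(f_\theta)$. The functions $\ell_\theta$, $H_\theta$ and $s_\theta$ are all $1$-Lipschitz in $\theta$.

**Lemma 9 (Variance bounds).** *For $P_0\in\mathcal P(\kappa)$, $\theta\in\Theta$ and $m>0$,*
$$\nu(\theta)\le36h(\theta)+2\kappa,\qquad\nu(\theta)\le18e^mh(\theta)+P(\ell_\theta>m).$$

*Proof.* Write $p=p(y\mid x,\theta)$ and $p^*=p(y\mid x,\theta^*)$. Since $|\psi(t)|\le3|1-e^{t/2}|$ for all $t$, and $f_\theta=\log(p^*/p)$,
$$\max\{p,p^*\}\,\psi^2(f_\theta)\le9(\sqrt p-\sqrt{p^*})^2.$$
The second bound follows because $p\ge e^{-m}$ when $\ell_\theta\le m$. For the first, multiply $p_0\le2p^*+2(\sqrt{p_0}-\sqrt{p^*})^2$ by $\psi^2(f_\theta)$ and sum over $y$. Then use $\sum_y(\sqrt{p_0}-\sqrt{p^*})^2\le\mathrm{KL}(p_0\|p^*)$ and average over $x$. ∎

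**Proof of Theorem 3.** Fix $z$ and a coordinate $j$ with $|z_j|=\|z\|_\infty$. Shifting $\hat\theta_j$ by $dB$ in the direction of $z_j$ makes $\theta^\top z$ nonnegative. So the predictive probability under $q_\varepsilon$ is at least $(1-\varepsilon)^d[\sigma(\hat\theta^\top z)+\varepsilon/4]$, and
$$\ell_{q_\varepsilon}\le\min\{\ell_{\hat\theta},\log(4/\varepsilon)\}+2d\varepsilon.$$
Put $\Lambda=\log(4n)$, $m=1+\log(4/\varepsilon_1)\le\Lambda$, $g_\theta=\min\{\ell_\theta,\Lambda\}$ and $S=Ps_{\hat\theta}$. Then $P(\ell_{\hat\theta}>m)\le S$, and
$$L(q_{\varepsilon_0})\le Pg_{\hat\theta}+2d/n,\qquad L(q_{\varepsilon_1})\le Pg_{\hat\theta}-S+2d\varepsilon_1.\tag{11}$$

Work on the event where Lemma 8 holds for $g_\theta-g_{\theta^*}$, $H_\theta$ and $s_\theta$. It has probability at least $1-3n^{-3}$. The empirical loss at $\hat\theta$ is at most that at $(\hat\theta+\theta^*)/2$, so
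$$P_ng_{\hat\theta}\le P_n\ell_{\hat\theta}\le P_n\ell_{\theta^*}-2P_nD_{\hat\theta}\le P_n\ell_{\theta^*}-h(\hat\theta)+C\eta.$$

Let $\gamma=\Lambda^2\eta$ and $W=P_n(\ell_{\theta^*}-g_{\theta^*})+Pg_{\theta^*}$. Then $W\ge0$ and $\mathbb EW=L(\theta^*)$. Since $|g_\theta-g_{\theta^*}|\le\Lambda|\psi(f_\theta)|$, Lemma 8 gives
$$Pg_{\hat\theta}\le W-h(\hat\theta)+C\sqrt{\gamma\,\nu(\hat\theta)}+C\gamma.$$
Insert each bound of Lemma 9, and use $\sqrt{th}-h\le t/4$. This gives
$$Pg_{\hat\theta}\le W+C\gamma+C\min\{\sqrt{\gamma\kappa},\ \gamma/\varepsilon_1+\sqrt{\gamma S}\}.\tag{12}$$

For $n\ge n_0$ we also have $|P_ns_{\hat\theta}-S|\le S/2+d\varepsilon_1$. There are two cases.

- If the rule selects $\varepsilon_0$, then $S\le42d\varepsilon_1$.
- If it selects $\varepsilon_1$, then $S\ge12d\varepsilon_1$. By (11), $L(q^\dagger)\le Pg_{\hat\theta}-S/2$. This gain absorbs the term $C\sqrt{\gamma S}$ in (12) at a cost of order $\gamma$.

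In both cases,
$$L(q^\dagger)\le W+C\gamma+C\min\{\sqrt{\gamma\kappa},\ \gamma/\varepsilon_1+\sqrt{\gamma d\varepsilon_1}\}.$$
Here $\gamma\le Cd\log^3n/n$, and both $\gamma/\varepsilon_1$ and $\sqrt{\gamma d\varepsilon_1}$ are at most $Cd\,n^{-2/3}\log^2n$.

The rule selects $\varepsilon_1$ only if $20d\varepsilon_1\le1$. So (11) gives $L(q^\dagger)\le\Lambda+2d/n+1$ for every sample, and the complementary event contributes at most $C\gamma$. Taking expectations and using $W\ge0$ proves the theorem. ∎

**Proof of Theorem 4.2.** Now put $\Lambda=B+1$ and $\gamma=\Lambda^2\eta$, so that $|f_\theta|\le\Lambda|\psi(f_\theta)|$ on $\Theta$. The risk at $\theta^*$ is at most that at $(\theta+\theta^*)/2$, which gives $Pf_\theta\ge2h(\theta)$. By Lemmas 8 and 9, with probability at least $1-n^{-3}$, for all $\theta\in\Theta$,
$$|(P-P_n)f_\theta|\le\tfrac12Pf_\theta+\omega,\qquad\omega=C(\gamma+\sqrt{\gamma\kappa}).$$
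On this event,
$$Pf_\theta\le2P_nf_\theta+2\omega\qquad\text{and}\qquad P_nf_\theta\ge-\omega.\tag{13}$$
The complementary event contributes at most $\Lambda n^{-3}\le\omega$ to the expectations below.

The VB posterior minimizes $n\int P_nf_\theta\,q(d\theta)+\mathrm{KL}(q\|\pi_0)$ over factorized $q$. Compare it with the uniform distribution on the cube from Proposition 1, which is factorized. This gives $\int P_nf_\theta\,q^*(d\theta)\le C\eta$. By Jensen's inequality and (13),
$$\mathcal E(q^*)\le\mathbb E\int Pf_\theta\,q^*(d\theta)\le C\omega.$$

It remains to bound the exact predictive risk from below. Bayes' rule, Jensen's inequality and exchangeability give, in turn,
$$\mathbb E\,L(\pi_n)=\mathbb E\log\int e^{\ell_\theta(z_{n+1})}\,\pi_{n+1}(d\theta)\ge\mathbb E\int\ell_\theta(z_{n+1})\,\pi_{n+1}(d\theta)=\mathbb E\int P_{n+1}\ell_\theta\,\pi_{n+1}(d\theta).$$
By (13) at sample size $n+1$, the right side is at least $L(\theta^*)-C\omega$. Hence $\mathcal V(q^*)\le C\omega$. ∎
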